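# When Can the Advantage of Coarser DPOR Be Computed? A Trichotomy for Straight-Line Programs with a Fixed Number of Threads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic partial-order reduction can explore one execution per Mazurkiewicz class, or one per reads-from (RF) class. The ratio of the two class counts measures what the coarser equivalence saves. Both counts are known to be hard to compute, but the proofs use threads that branch on the values they read. We ask how much hardness is caused by the equivalence itself.

We study straight-line read/write programs under sequential consistency, with any fixed number $t\ge2$ of threads. Their Mazurkiewicz classes can be counted in polynomial time. For the RF count and the ratio, we classify every restriction on how a single location may be accessed that is closed under deleting accesses and renaming threads. Each restriction gives one of three outcomes: polynomial time, #P-hardness together with a fully polynomial randomized approximation scheme, or NP-hardness of approximation within $2^{cn}$, where $n$ is the number of accesses and $c>0$ is a constant. Allowing one, two or three writes per location gives the three cases, in that order.

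In all three cases, polynomially many samples suffice to compare the ratio with an inverse-polynomial threshold, provided the two differ by an inverse-polynomial relative margin.

## 1 Introduction

A model checker based on dynamic partial-order reduction (DPOR) [8] partitions the executions of a concurrent program and visits a representative of each part. Mazurkiewicz equivalence remembers the order of all conflicting accesses. Reads-from (RF) equivalence remembers only which write each read observes [1, 6]. It can have far fewer classes, although a class may cost more to generate.

Zhang, Majumdar, Mathur and Ong [15] proposed measuring this tradeoff by the ratio $\rho$ of RF classes to Mazurkiewicz classes. If an RF class costs $h$ times as much to explore, RF exploration is predicted to win when $\rho<1/h$. They showed that, with unboundedly many threads, RF counting is outside #P unless $\mathrm{NP}\subseteq\mathrm{SPP}$. With a fixed number of threads, however, their results do not distinguish the two counts. Both are #P-complete and have polynomial-time unbiased estimators. Neither has a fully polynomial randomized approximation scheme (FPRAS) unless $\mathrm{NP}=\mathrm{RP}$.

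These lower bounds use control flow. In the two-thread reduction for $\rho$, for example, one thread reads an assignment, evaluates a formula, and branches on the result. This leaves a basic question: *if the threads compute nothing, is the advantage of RF equivalence still hard to determine?*

We therefore consider *straight-line* programs, in which each thread performs a fixed sequence of reads and writes. Branch-free litmus tests have this form, as do unrolled programs whose control flow and addresses are independent of the data. Figure 1 shows two examples.

```
 P1:  T1: W(x); R(x)          P2:  T1: W(x); R(x)
      T2: W(x)                     T2: W(x); W(x)
```
*Figure 1. $P_1$ has three Mazurkiewicz classes and two RF classes. $P_2$ has six and three. Using many locations like the one in $P_1$ makes exact RF counting hard. Using many like the one in $P_2$ makes approximation hard.*

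**The counting problems.** Fix the number $t\ge 2$ of threads and assume sequential consistency (SC). We study the two problems of [15] in this setting.

**Problem 1.** Find the number $C_{\rm RF}(P)$ of RF classes of a straight-line program $P$.

**Problem 2.** Find $\rho(P)=C_{\rm RF}(P)/C_{\rm Maz}(P)$, where $C_{\rm Maz}(P)$ is its number of Mazurkiewicz classes.

**A trichotomy.** Classical normal forms give $C_{\rm Maz}(P)$ in polynomial time, so any hardness here comes from coarsening. We show that the complexity of both problems is governed by the two shapes in Figure 1 and their variants on more threads (Theorem 4). For programs with $n$ accesses, one consequence is the following table.

| Writes per location | $C_{\rm Maz}$ | $C_{\rm RF}$ and $\rho$ |
|---|---|---|
| at most one | polynomial time | polynomial time |
| at most two | polynomial time | #P-hard, with an FPRAS |
| at most three | polynomial time | NP-hard to approximate within $2^{cn}$ |

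The lower bounds hold with two threads and one read per location. The factor $2^{cn}$ is optimal up to the constant $c$, since every count lies between $1$ and $t^n$. Thus two threads without branches already separate the equivalences: one count is easy to compute exactly, and the other is exponentially inapproximable unless $\mathrm P=\mathrm{NP}$. The latter bound extends to every equivalence between observer equivalence and equality of read values.

**Algorithms.** Our FPRAS also covers all straight-line programs with $O(\log n)$ locations, again for fixed $t$. We further show that checker selection is easier than estimating $\rho$. For any straight-line program on $t$ threads, $O(h\varepsilon^{-2}\log(1/\delta))$ polynomial-time trials distinguish $\rho\le(1-\varepsilon)/h$ from $\rho\ge(1+\varepsilon)/h$ with error probability at most $\delta$.

**Organization.** Section 2 gives definitions, and Section 3 states the trichotomy. Section 4 presents the lower bounds and Section 5 the algorithms. Section 6 discusses earlier work. Full proofs are in the appendices.

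## 2 Preliminaries

### 2.1 Straight-Line Programs

A *straight-line program* consists of $t$ threads, each a finite sequence of accesses $\mathsf W(x)$ and $\mathsf R(x)$. We write $n$ for the total number of accesses. *Program order* ($po$) orders the accesses within each thread. An *execution* is a total order $<$ on all accesses that extends $po$, so all our executions are maximal. A *cut* is a set containing a prefix of each thread. There are at most $(n+1)^t$ cuts.

The *source* of a read is the latest earlier write to its location, or the initial value if there is none. Written values may depend deterministically on earlier reads of the same thread. The sources then determine all values, so we omit them.

### 2.2 Equivalences

Two accesses *conflict* if they concern the same location and at least one is a write. Executions are *Mazurkiewicz equivalent* if they order all conflicting pairs alike. They are *RF equivalent* if every read has the same source in both.

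Following the idea of Aronis et al. [3], call executions *observer equivalent* if they are RF equivalent and order all conflicting pairs alike, except possibly pairs of writes neither of which is a source.

Throughout, #P-hardness refers to polynomial-time Turing reductions. An FPRAS achieves relative error $\varepsilon$ with probability at least $1-\delta$, in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.

### 2.3 Access Patterns

The *pattern* of a location is the $t$-tuple of words over $\{\mathsf R,\mathsf W\}$ listing each thread's accesses to it. We omit empty words, so the patterns in Figure 1 are $\mathsf{WR}|\mathsf W$ and $\mathsf{WR}|\mathsf{WW}$. A *pattern class* $\Gamma$ is a set of patterns closed under permuting threads and deleting letters. A *$\Gamma$-program* is a straight-line program in which every location has a pattern in $\Gamma$.

A sequence of distinct accesses to one location is *admissible* if no member is $po$-before an earlier member. Below, each $w_i$ is a write and $r$ is a read.

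- A *contest* is an admissible sequence $(w_1,w_2,r)$ with $w_1,w_2$ in different threads.
- An *erasure* is an admissible sequence $(w_1,w_2,w_3,r)$ with $w_1,w_2$ in different threads and $w_3,r$ in different threads.

Every erasure contains a contest. Up to renaming threads, the minimal patterns containing a contest are $\mathsf{WR}|\mathsf W$ and $\mathsf W|\mathsf W|\mathsf R$.

## 3 What Makes Coarser Classes Harder to Count?

Mazurkiewicz equivalence fixes in advance which pairs must keep their order. This is what makes its classes easy to count.

**Proposition 3 (Appendix A).** *Fix $t$. Given a straight-line program and a symmetric relation $D$ containing all same-thread pairs, identify executions that order every $D$-pair alike. The classes can be counted in polynomial time. An execution in the $i$-th class, under a fixed enumeration, can also be found in polynomial time.*

Taking $D$ to consist of the same-thread and conflicting pairs gives $C_{\rm Maz}$. Under RF equivalence, whether a pair matters depends on the execution. In $P_1$, the order of the writes is recorded only if both precede the read.

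The program $P_2$ adds a second effect. Suppose each thread has performed its first write. The winner of that race is now stored in memory. A later race decides whether the read reveals the winner or the remaining write erases it. With many such locations, the early part of a schedule chooses where to store information, and the late part chooses where to look. Counting outcomes then involves optimizing both choices together.

These two effects account for all the hardness.

**Theorem 4 (Trichotomy).** *Fix $t\ge2$ and a pattern class $\Gamma$ on $t$ threads. On $\Gamma$-programs, $C_{\rm Maz}$ is computable in polynomial time, and the following hold.*

1. *If no pattern in $\Gamma$ contains a contest, then $C_{\rm RF}$ and $\rho$ are computable in polynomial time.*
2. *If some pattern contains a contest but none contains an erasure, then $C_{\rm RF}$ is #P-complete and $\rho$ is #P-hard. Both have an FPRAS.*
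3. *If some pattern contains an erasure, then approximating $C_{\rm RF}$ or $\rho$ within a factor $2^{cn}$ is NP-hard, for an absolute constant $c>0$.*

*Proof.* Since $C_{\rm Maz}$ is computable by Proposition 3, it suffices to treat $C_{\rm RF}$.

In case 1, fix a read $r$. All writes to its location that are not $po$-after $r$ lie in one thread. Hence the source of $r$ determines, and is determined by, the set of these writes that precede $r$. Apply Proposition 3 with $D$ consisting of the same-thread pairs and the conflicting read–write pairs.

Case 2 follows from Theorems 6 and 9, together with the fact that RF counting is in #P for fixed $t$ [15, Section 5]. Case 3 is Theorem 7. ∎

A contest needs two writes and an erasure needs three. Figure 1 attains both bounds, which gives the table in Section 1.

## 4 From Exact Counting to Inapproximability

A straight-line thread cannot test a condition and stop. Our reductions must therefore isolate the executions of interest through the counts alone.

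**Simulating synchronization.** A *rendezvous* is an event that belongs to two threads and has no effect on memory. Executions of a program with rendezvous extend all the thread orders, whose union we assume to be acyclic.

Given such a program $Q$, form the straight-line program $Q^B$ as follows. For each rendezvous, take $B$ fresh locations $z_1,\dots,z_B$. Replace it by $\mathsf W(z_1)\cdots\mathsf W(z_B)$ in one of its threads and by $\mathsf R(z_1)\cdots\mathsf R(z_B)$ in the other.

**Lemma 5 (Appendix B).** *Suppose $Q$ has $t$ threads, $n_0$ accesses and $j$ rendezvous, and $2^B>2j\,t^{n_0}$. Then*
$$\left\lfloor C_{\rm RF}(Q^B)/2^{jB}\right\rfloor=C_{\rm RF}(Q).$$
*The same identity holds for the number of observer classes.*

The new locations have pattern $\mathsf W|\mathsf R$, which belongs to every pattern class containing a contest.

**Exact counting.** One contest pattern is enough for #P-hardness.

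**Theorem 6 (Appendix C).** *If some pattern in $\Gamma$ contains a contest, then computing $C_{\rm RF}$ on $\Gamma$-programs is #P-hard.*

The proof uses inclusion–exclusion over four programs to count the RF classes that can be scheduled in two different ways. One schedule runs blocks $1$ and $2$ together, then blocks $3$ and $4$, and so on. The other uses the complementary pairing. Agreement between the schedules carries bits from block to block along wires, and crossing two wires forces an implication between their bits. These implications encode the independent sets of a planar bipartite graph.

**Approximation.** An erasure allows a reduction from an optimization problem with only linear growth in size.

**Theorem 7 (Appendix D).** *There is a constant $c>0$ with the following property. If some pattern in $\Gamma$ contains an erasure, then approximating $C_{\rm RF}$ on $\Gamma$-programs within a factor $2^{cn}$ is NP-hard.*

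A randomized polynomial-time algorithm achieving this factor with probability $3/4$ would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. By Chebyshev's inequality, no polynomial-time unbiased estimator of $C_{\rm RF}$ has polynomially bounded relative variance on these programs, unless $\mathrm{NP}=\mathrm{RP}$.

The proof only needs the order of unread writes to be forgotten, so it applies to other coarsenings.

**Corollary 8 (Appendix D).** *Consider any equivalence that is at least as coarse as observer equivalence and preserves the value returned by every read. Approximating its number of classes within $2^{cn}$ is NP-hard for two-thread straight-line programs that write constants, with at most three writes and one read per location.*

This includes reads-value-from equivalence [2] and equality of read values.

## 5 Approximate Counting and Checker Selection

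**Counting without the memory state.** A direct automaton for the sources would store the last writer of every location and have exponentially many states. We avoid this by reporting the source of a read as soon as no remaining write can change it. Without erasures, the current cut and the next access determine every such report.

Different schedules report the reads in different orders, but each reports a read only once. The result is a nondeterministic read-once branching program, whose models can be approximately counted by the algorithm of Meel and de Colnet [13].

**Theorem 9 (Appendix E).** *Let $P$ be a straight-line program with $t$ threads in which at most $k$ locations contain an erasure. Then $C_{\rm RF}(P)$ and $\rho(P)$ can be approximated with relative error $\varepsilon$ and failure probability $\delta$ in time polynomial in*
$$(n+1)^t(t+1)^k,\qquad 1/\varepsilon,\qquad \log(1/\delta).$$
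*In particular, both have an FPRAS when $t$ is fixed and $k=O(\log n)$.*

**A finite-sample test.** Zhang et al. [15] estimate $\rho$ by testing whether sampled Mazurkiewicz classes are canonical in their RF class. For general programs their samples need unequal weights, and their selection test has an asymptotic guarantee. For straight-line programs, Proposition 3 lets us apply their canonicality test to uniform samples.

**Proposition 10 (Appendix F).** *Fix $t$. For straight-line programs, $\rho$ has a polynomial-time unbiased estimator with values in $[0,2]$. For $h\ge1$ and $0<\varepsilon,\delta<1$, averaging $\lceil 8h\varepsilon^{-2}\ln(1/\delta)\rceil$ trials distinguishes*
$$\rho\le(1-\varepsilon)/h\qquad\text{from}\qquad\rho\ge(1+\varepsilon)/h$$
*with error probability at most $\delta$.*

Suppose the overhead $h$ is known and polynomially bounded, and the checkers' predicted costs differ by an inverse-polynomial relative margin. Then one can efficiently predict which checker wins, even on patterns for which the size of its advantage is inapproximable.

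## 6 Related Work

**Counting execution classes.** Balasubramanian et al. [4] proved that counting the Mazurkiewicz classes of general bounded programs is #P-complete. They also ruled out randomized approximation within $2^{n^{1-\epsilon}}$ unless $\mathrm{NP}=\mathrm{RP}$. Zhang et al. [15] introduced the ratio and the checker-selection problem. Both papers amplify selected executions by attaching many classes to them, and [15] isolates a class by subtracting two counts. We use both ideas. Our constructions must do without the branches that implement them there, and they produce programs whose Mazurkiewicz count is easy.

**Traces and automata.** Proposition 3 is an application of the Cartier–Foata normal form [5]. De Colnet, Meel and Mathur [7] count the traces meeting a regular language over a fixed alphabet. They prove #P-hardness even for deterministic automata and give an FPRAS. Their hardness comes from languages that are not closed under trace equivalence, whereas we count over all interleavings. Their algorithm takes an explicit automaton, which for our programs could need exponentially many memory states. The approximation algorithm behind Theorem 9 is that of [13]; our contribution is the compact representation.

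**Consistency checking.** Deciding whether prescribed sources are realizable under SC is NP-complete in general [10], but takes polynomial time for fixed $t$ [1]. Our lower bounds therefore hold where recognizing an RF class is easy.

## 7 Conclusion

For straight-line SC programs with a fixed number of threads, Mazurkiewicz counting is easy, and two small obstructions determine the complexity of RF counting. Contests make exact counting hard, and erasures make approximation hard. The classification concerns restrictions on individual locations. It leaves open the exact counting complexity when the total number of locations is a constant, a case in which Theorem 9 gives an FPRAS.

## A Proof of Proposition 3

The oriented $D$-pairs of a class generate a partial order. Let $F_1$ be its minimal elements, $F_2$ the minimal elements of the remainder, and so on. This partition of the accesses determines the class and has three properties:

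1. Each $F_i$ is nonempty and contains no two distinct $D$-related accesses.
2. Each $F_1\cup\dots\cup F_i$ is a cut.
3. For $i>1$, every member of $F_i$ is $D$-related to a member of $F_{i-1}$.

Conversely, listing any partition with these properties in order gives an execution. In its partial order, the longest chain ending at a member of $F_i$ has exactly $i$ elements, by properties 1 and 3. Thus classes correspond bijectively to such partitions.

Each partition is a path through the states $(F_1\cup\dots\cup F_i,\ F_i)$, and the three properties are conditions on consecutive states. A state is determined by a cut and a subset of the threads. The states therefore form an acyclic graph with at most $2^t(n+1)^t$ nodes. Dynamic programming counts the paths from $(\emptyset,\emptyset)$ to states with a full cut. The counts at intermediate nodes let us recover the $i$-th path one edge at a time. ∎

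## B Proof of Lemma 5

Say that two runs of accesses *overlap* if neither is executed entirely before the other.

Given an execution of $Q$, expand each rendezvous by executing its two runs in lockstep. For each $z_i$, we may put the write or the read first. This yields $2^{jB}C_{\rm RF}(Q)$ different classes of $Q^B$.

Now take an execution of $Q^B$ in which all $j$ pairs of runs overlap. For each pair, put the rendezvous at the position of the later of the two first accesses, and delete the runs. That position lies within the time span of both runs, so the result is an execution of $Q$. Its class and the $jB$ orders on the fresh locations determine the original class. These executions therefore contribute at most $2^{jB}C_{\rm RF}(Q)$ classes.

In any other execution, some pair does not overlap. Its class is determined by the choice of that pair, which of its runs comes first, the orders on the other fresh locations, and the interleaving of the original accesses. This gives at most
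$$2j\cdot2^{(j-1)B}\cdot t^{n_0}<2^{jB}$$
further classes. Every step also applies to observer classes. ∎

## C Proof of Theorem 6

We use two published results. Counting independent sets in planar bipartite graphs is #P-complete [14]. Given such a graph, one can assign horizontal segments to one side and vertical segments to the other, so that two segments meet exactly when their vertices are adjacent. This can be done in polynomial time [9, 11].

Fix a planar bipartite graph $G$ and such a representation. Call a map $o:V(G)\to\{0,1\}$ *good* if $o(v)\le o(u)$ for every edge $uv$ with $u$ horizontal and $v$ vertical. Good maps correspond to independent sets: select the vertical vertices with value $1$ and the horizontal vertices with value $0$.

**From segments to lists.** We first construct polynomially many lists $\Lambda_1,\dots,\Lambda_N$ of vertices with these properties.

- **(L1)** Each vertex occurs in a contiguous range of at least four lists. No vertex occurs in the first three or last three lists.
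- **(L2)** If $u$ precedes $v$ in $\Lambda_s$ and $v$ precedes $u$ in $\Lambda_{s+1}$, then $u$ is horizontal, $v$ is vertical, and $uv$ is an edge.
- **(L3)** Each edge arises in this way for some $s$, with both endpoints also in $\Lambda_{s-1}$.

Replace the coordinates by their ranks, and extend every segment by $1/3$ at both ends. This preserves which segments meet. Sweep the lines $x+y=\tau$ for $\tau\in\frac1{12}(\mathbb Z+\frac12)$. For each line, list the segments it meets by increasing $x$.

Parallel segments never change order. A horizontal segment at height $b$ precedes a vertical segment at abscissa $a$ exactly when $\tau<a+b$. They therefore change order exactly when they cross at $(a,b)$, and then both meet four sweep lines on either side of the crossing. Every segment meets at least eight lines. Padding with empty lists gives (L1)–(L3).

Finally, put a new symbol $z$, the *frame*, at the front of every list. This preserves (L2).

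**Blocks.** The program consists of blocks $X_0,\dots,X_N$. Each location $y$ has a *level* $s$ and three accesses:

- a write $L(y)$ in $X_{s-1}$;
- a write $M(y)$ in $X_s$;
- a read $R(y)$ in $X_{s+1}$.

Whenever a vertex or the frame $u$ occurs in $\Lambda_{s-1},\Lambda_s,\Lambda_{s+1}$, create two locations $a_s^u,b_s^u$ of level $s$. Dropping the superscript, the *macro* of $u$ in block $s$ is
$$R(b_{s-1})\ \ M(a_s)\ \ L(b_{s+1})\ \ L(a_{s+1})\ \ M(b_s)\ \ R(a_{s-1}),$$
with accesses to nonexistent locations omitted. For $s\ge1$, the block $X_s$ concatenates these macros in the order $\Lambda_s$.

The first three of these blocks contain only frame macros, which we call $Z_1,Z_2,Z_3$. Add a location $p$ of level $1$ and a location $q$ of level $2$ by setting
$$X_0=L(p),\qquad X_1=L(q)\,Z_1\,M(p),\qquad X_2=Z_2\,M(q)\,R(p),\qquad X_3=R(q)\,Z_3.$$

**Assigning blocks to threads.** The class $\Gamma$ contains $\mathsf{WR}|\mathsf W$ or $\mathsf W|\mathsf W|\mathsf R$. In the first case, place the even blocks in order in one thread and the odd blocks in another.

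In the second case, place $X_s$ in thread $s\bmod3$. For $0\le s\le N-2$, add a rendezvous $h_s$ immediately after $X_s$ and immediately before $X_{s+2}$. A thread then has the form $\cdots X_s\,h_s\,h_{s+1}\,X_{s+3}\cdots$. Lemma 5 converts any counting query about this program into one about a straight-line $\Gamma$-program of polynomial size.

Call the resulting program $P$. In both cases all its locations have the required pattern, and the following hold.

- **(B1)** Every execution runs $X_s$ entirely before $X_{s+2}$.
- **(B2)** Group the blocks into consecutive *rounds* of one or two blocks. Running the rounds in order, with any interleaving inside each round, gives an execution.

For (B2) in the second case, perform the rendezvous $h_s$ at the end of the round containing $X_s$, in increasing order of $s$.

**Comparison bits.** For an execution and a location $y$, define
$$\alpha(y)=[L(y)<M(y)],\qquad\beta(y)=[M(y)<R(y)].$$
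By (B1), $L(y)<R(y)$, so at least one of these bits is $1$. The read observes $M(y)$ if both are $1$, and $L(y)$ otherwise. An RF class is therefore described by the bits
$$o(y)=\alpha(y)+\beta(y)-1.$$

For the locations of one vertex or of the frame, the order inside the macros gives
$$\alpha(a_s)\le\alpha(b_s),\tag{1}$$
$$\beta(b_s)\le\alpha(a_{s+1})\le\alpha(b_{s+1})\le\beta(a_s),\tag{2}$$
whenever the locations exist. Inequality (1), which is also the middle step of (2), follows from the chain $L(b_s)<L(a_s)<M(a_s)<M(b_s)$. The outer steps of (2) follow from
$$L(a_{s+1})<M(b_s)<R(b_s)<M(a_{s+1}),$$
$$M(a_s)<L(b_{s+1})<M(b_{s+1})<R(a_s).$$
In each chain, the outer comparisons are program order and the middle comparison is the hypothesis.

**Four counts.** Let $\mathcal F_p$ be the set of RF classes containing an execution with $\alpha(p)=1$, and define $\mathcal F_q$ likewise. Let $\mathcal F_{pq}$ consist of the classes containing a single execution with $\alpha(p)=\alpha(q)=1$.

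Every execution has $\alpha(p)=1$ or $\alpha(q)=1$. Otherwise there would be a cycle
$$M(p)<L(p)<M(q)<L(q)<M(p).$$
Hence $|\mathcal F_p\cup\mathcal F_q|=C_{\rm RF}(P)$.

The write $L(p)$ is first in its thread. When $\alpha(p)=1$, it can be moved to the start of the execution, where it acts as an initial value. Thus $|\mathcal F_p|=C_{\rm RF}(P_p)$, where $P_p$ is $P$ with $L(p)$ deleted. The same argument applies to $L(q)$ and to both writes together, giving programs $P_q$ and $P_{pq}$. The set $\mathcal A=(\mathcal F_p\cap\mathcal F_q)\setminus\mathcal F_{pq}$ therefore has size
$$|\mathcal A|=C_{\rm RF}(P_p)+C_{\rm RF}(P_q)-C_{\rm RF}(P)-C_{\rm RF}(P_{pq}).\tag{3}$$
Deleting accesses keeps all patterns in $\Gamma$. It remains to give a bijection between $\mathcal A$ and the good maps.

**The frame forces two schedules.** Fix a class in $\mathcal A$. It contains an execution $\sigma_0$ with $(\alpha(p),\alpha(q))=(1,0)$ and an execution $\sigma_1$ with $(\alpha(p),\alpha(q))=(0,1)$. In particular, $o(p)=o(q)=0$. Write $\sigma_s$ for $\sigma_{s\bmod2}$.

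We claim that, for $2\le s\le N-1$, both frame locations of level $s$ have $\alpha=0$ in $\sigma_s$ and $\alpha=1$ in $\sigma_{s+1}$.

For $s=2$, their $L$-writes lie in $Z_1$ and their $M$-writes in $Z_2$. In $\sigma_0$ we have $Z_2<M(q)<L(q)<Z_1$. In $\sigma_1$ we have $Z_1<M(p)<L(p)<Z_2$. This proves the base case.

If the claim holds at level $s$, then both locations have $o=0$. They consequently have $\beta=1$ in $\sigma_s$ and $\beta=0$ in $\sigma_{s+1}$. By (2), both locations of level $s+1$ have $\alpha=1$ in $\sigma_s$ and $\alpha=0$ in $\sigma_{s+1}$. This proves the claim and shows that every frame location has $o=0$.

For $0\le s\le N-3$, the claim and (B1) give
$$X_s<M(a^z_{s+2})<L(a^z_{s+2})\qquad\text{in }\sigma_s.$$
The last access belongs to the frame macro of $X_{s+1}$. So in $\sigma_s$, all of $X_s$ precedes every vertex macro of $X_{s+1}$. A vertex location $y$ of level $s$ therefore has $\beta(y)=1$ in $\sigma_s$ and $\alpha(y)=1$ in $\sigma_{s-1}=\sigma_{s+1}$. It follows that
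$$o(y)=\alpha(y)\ \text{ in }\sigma_s,\qquad o(y)=\beta(y)\ \text{ in }\sigma_{s+1}.\tag{4}$$

**Soundness.** Fix a vertex $u$. Apply (1) in $\sigma_s$ and (2) in $\sigma_{s+1}$. By (4),
$$o(a_s)\le o(b_s)\le o(a_{s+1})\le o(b_{s+1})\le o(a_s).$$
By (L1), $u$ has locations on a contiguous range of at least two levels. They therefore share one bit, which we call $o(u)$.

For an edge $uv$ with $u$ horizontal, choose $s$ as in (L3). Then $M(a_s^u)<M(a_s^v)$ and $R(a_s^v)<R(a_s^u)$ in program order. Hence $\beta(a_s^v)\le\beta(a_s^u)$, and (4) gives $o(v)\le o(u)$. The class thus defines a good map. The map determines the class, because all remaining bits are $0$.

**Completeness.** Take a good map $o$ and put $o(z)=0$. We construct $\sigma_0$ and $\sigma_1$ from the rounds
$$\{X_0\},\{X_1,X_2\},\{X_3,X_4\},\dots\qquad\text{and}\qquad\{X_0,X_1\},\{X_2,X_3\},\dots,$$
respectively. In a round $\{X_s,X_{s+1}\}$ with $s\le2$, run $X_{s+1}$ before $X_s$.

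In each later two-block round, run every macro without interruption, treating $R(q)$ as part of $Z_3$. For each $u$ in both lists, require that its macro in $X_s$ precede its macro in $X_{s+1}$ if $o(u)=1$, and follow it if $o(u)=0$.

Suppose these requirements, together with the two block orders, formed a cycle. Among its edges from $X_{s+1}$ back to $X_s$, choose the one whose head is earliest. It belongs to some $u$ with $o(u)=0$. The cycle last entered $X_{s+1}$ along the edge of some $v$ with $o(v)=1$, so $v$ precedes $u$ in $\Lambda_{s+1}$. The tail of that edge is reached within $X_s$ from the head of a backward edge, so $u$ precedes $v$ in $\Lambda_s$. By (L2), $uv$ is an edge with $u$ horizontal, which contradicts goodness. The required interleaving therefore exists.

Consider a location of $u$ at level $s$, in either execution. Exactly one of the pairs $\{X_{s-1},X_s\}$ and $\{X_s,X_{s+1}\}$ is a round. The corresponding comparison bit equals $o(u)$, and the other equals $1$. So the location has bit $o(u)$. In the same way, $p$ and $q$ have bit $0$.

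Both executions thus belong to one RF class. It lies in $\mathcal F_p\cap\mathcal F_q$, since $\alpha(p)=1$ in $\sigma_0$ and $\alpha(q)=1$ in $\sigma_1$. An execution in this class with $\alpha(p)=\alpha(q)=1$ would have $\beta(p)=\beta(q)=0$, giving the cycle
$$M(q)<R(p)<M(p)<R(q)<M(q).$$
Hence the class lies in $\mathcal A$. Equation (3) therefore counts the independent sets of $G$. ∎

## D Proofs of Theorem 7 and Corollary 8

**The source problem.** For a 2-CNF formula with $m$ clauses, let $\mathrm{opt}$ be the maximum number of simultaneously satisfiable clauses. There is a constant $\gamma>0$ such that, given the formula and an integer $a$, it is NP-hard to distinguish $\mathrm{opt}\ge a$ from $\mathrm{opt}\le a-\gamma m$ [12].

Replace each clause $\ell_1\vee\ell_2$ by $\ell_1\vee y$ and $\ell_2\vee\neg y$, with $y$ fresh. This adds $m$ to the optimum and doubles the number of clauses. After halving $\gamma$, we may therefore assume that variables are divided into *left* and *right* variables, and that every clause has one literal of each kind.

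**The program.** Choose an erasure in a pattern of $\Gamma$. Let $\theta_1,\theta_2,\theta_3,\theta_4$ be the threads of its four accesses. Then $\theta_1\ne\theta_2$ and $\theta_3\ne\theta_4$, but other coincidences are possible. We use only these threads and leave the rest empty. Let $\pi$ be the permutation exchanging $\theta_3$ and $\theta_4$.

Fix a constant $K$. For each literal occurrence $e$, create locations $y_{e,1},\dots,y_{e,K}$ and define
$$\mathbf W_e=\mathsf W(y_{e,1})\cdots\mathsf W(y_{e,K}),\qquad \mathbf R_e=\mathsf R(y_{e,K})\cdots\mathsf R(y_{e,1}).$$
Note that the reads are in reverse order. The program $Q$ has two phases.

*Phase 1* treats the variables in a fixed order. For a variable, let $U$ concatenate the runs $\mathbf W_e$ of its positive occurrences, and let $V$ concatenate those of its negative occurrences. For a left variable, append
$$\theta_1:\ U\,V,\qquad\theta_2:\ V\,U.$$
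For a right variable, use $\pi(\theta_1)$ and $\pi(\theta_2)$ instead.

*Phase 2* treats the clauses in a fixed order. For a clause with left occurrence $e$ and right occurrence $f$, append
$$\theta_3:\ \mathbf W_e\,\mathbf R_f,\qquad\theta_4:\ \mathbf W_f\,\mathbf R_e.$$

Between the phases, one thread has a rendezvous with each of the others in turn, and then does so again. This takes $j\le6$ rendezvous and forces all of phase 1 to precede all of phase 2.

Every location has two *early* writes, one *late* write and one read. Its pattern is that of the chosen erasure or its image under $\pi$, and so belongs to $\Gamma$. We show that
$$2^{K\cdot\mathrm{opt}}\ \le\ C_{\rm RF}(Q)\ \le\ (3K+3)^{2m}\,2^{K\cdot\mathrm{opt}}.\tag{5}$$

**Lower bound.** Fix an optimal assignment, and execute phase 1 one variable at a time. For a true variable, run the leading $V$, then the two copies of $U$ in lockstep, then the trailing $V$. Treat false variables symmetrically. On every location of every true occurrence, we may independently choose which early write comes last.

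Execute phase 2 one clause at a time. In each satisfied clause, choose a true occurrence, and first run the entire part of the thread that reads it. Its $K$ reads precede their late writes and reveal $K$ of the independent choices. This gives $2^{K\cdot\mathrm{opt}}$ classes.

**Upper bound.** In an execution, call an occurrence *active* if its two early runs overlap. Call it *exposed* if some read of it precedes the late write to the same location. We make three observations.

First, a positive and a negative occurrence of one variable cannot both be active. If a positive occurrence is active, the two copies of $U$ overlap. The leading $V$ then ends before the trailing $V$ begins.

Second, at most one occurrence in each clause is exposed. If a read of $\mathbf R_e$ precedes a write of the late $\mathbf W_e$, then the late $\mathbf W_f$ entirely precedes $\mathbf R_f$. The other direction is symmetric.

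Third, if the read of $y_{e,i}$ precedes its late write, the same holds for $y_{e,i+1}$, whose read is earlier and whose late write is later. So there are $K+1$ possibilities for the set of reads of $e$ that precede their late writes.

For each of the $2m$ occurrences, record this set. Also record whether the early runs overlap and, if not, which comes first. There are at most $(3K+3)^{2m}$ records.

A read that follows its late write observes that write. Any other read observes the later of the two early writes. A record therefore determines all sources, except in occurrences that are both active and exposed. Each such occurrence allows at most $2^K$ possibilities. By the first two observations, these occurrences lie in distinct clauses and can all be made true by one assignment. There are at most $\mathrm{opt}$ of them, which proves (5).

**Size and gap.** The program $Q$ has $n_0=8mK$ accesses on at most four nonempty threads. Apply Lemma 5 with $B=2n_0+4$. The straight-line $\Gamma$-program $P=Q^B$ has $n\le25n_0+48\le250mK$ accesses. By (5),
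$$K\cdot\mathrm{opt}\ \le\ \log_2C_{\rm RF}(P)-jB\ \le\ K\cdot\mathrm{opt}+2m\log_2(3K+3)+1.$$

Choose $K$ with $2\log_2(3K+3)+1\le\gamma K/4$, and put $c=\gamma/1000$. Then $cn\le\gamma mK/4$. If $\widehat C$ approximates $C_{\rm RF}(P)$ within $2^{cn}$, we obtain
$$\mathrm{opt}\ge a\ \Longrightarrow\ \log_2\widehat C-jB\ge Ka-\gamma mK/4,$$
$$\mathrm{opt}\le a-\gamma m\ \Longrightarrow\ \log_2\widehat C-jB\le Ka-\gamma mK/2.$$
This distinguishes the two cases and proves Theorem 7. ∎

**Other equivalences.** Use the two-thread erasure $\mathsf{WR}|\mathsf{WW}$, and let the writes to each location store distinct nonzero constants. Read values then determine sources. An equivalence as in Corollary 8 has at least as many classes as RF equivalence, and at most as many as observer equivalence.

The upper bound in (5) also holds for observer classes. Indeed, the barrier and the record order every conflicting pair except the two early writes of a location in an active occurrence. If that occurrence is not exposed, neither write is a source, so their order is irrelevant. Lemma 5 also covers observer classes. The same bounds on the logarithm of the count, and hence the same gap, follow. ∎

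## E Proof of Theorem 9

A *nondeterministic read-once branching program* is an acyclic graph of guess nodes and Boolean variable tests, in which no path tests a variable twice. Its models are the assignments consistent with some path to the accepting sink. Meel and de Colnet [13, Theorem 1] approximate the number of models with relative error $\varepsilon$ and failure probability $\delta$, in time polynomial in the size of the graph, $1/\varepsilon$ and $\log(1/\delta)$. We construct such a graph whose models are the RF classes of $P$.

**Settled reads.** A *candidate* for a read $r$ is a write to its location that is not $po$-after $r$. Reads without candidates always observe the initial value, so we ignore them. Call $r$ *settled* at a cut $S$ if $S$ contains $r$ or contains all its candidates. Along any execution, every remaining read changes from unsettled to settled exactly once.

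**The state graph.** A state is a pair $(S,\mu)$. Here $S$ is a cut, and $\mu$ records, for each location containing an erasure, the thread of its latest write or the fact that it has not been written. There are at most $(n+1)^t(t+1)^k$ states. An edge executes the next access $e$ of some thread and updates $S$ and $\mu$. Paths from the initial state to a full cut correspond to executions.

We claim that the state and $e$ determine the source of every read that becomes settled on this edge.

If $e$ is a write, a newly settled read $r$ has not yet executed, and $e$ is its last outstanding candidate. Every later write to the location is $po$-after $r$. Hence the source of $r$ is $e$.

If $e$ is a read, only $e$ itself can become settled. When its location contains an erasure, $S$ and $\mu$ identify the latest write. Otherwise, since $e$ was unsettled, it has a candidate $w_3\notin S$. All $po$-predecessors of $e$ lie in $S$, so $w_3$ belongs to another thread. If $S$ contained writes $w_1,w_2$ to this location from different threads, then $(w_1,w_2,w_3,e)$ would be an erasure. All writes to the location in $S$ therefore belong to one thread. The last of them is the source, or the source is the initial value if there are none. This proves the claim.

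**The branching program.** Encode each read's source by $\lceil\log_2(n+1)\rceil$ Boolean variables. Make each state with a nonfull cut a guess node, and identify the others with the accepting sink. Replace each edge by a chain of tests checking the sources of its newly settled reads. A failed test leads to rejection.

No path tests a variable twice, and every accepting path tests all variables. The models are exactly the encodings of realizable source maps, so there are $C_{\rm RF}(P)$ of them. The graph has size polynomial in $(n+1)^t(t+1)^k$, and the cited algorithm applies. Dividing its output by $C_{\rm Maz}(P)$, computed within the same time bound by Appendix A, approximates $\rho(P)$. ∎

## F Proof of Proposition 10

For fixed $t$, there is a deterministic polynomial-time function $\kappa$ that maps each realizable source map to one Mazurkiewicz class having those sources [15, Section 5, building on 1]. Call the classes in its image *canonical*. There are exactly $C_{\rm RF}(P)$ of them. We can recognize them by applying $\kappa$ to their sources.

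Compute $M=C_{\rm Maz}(P)$ and put $\ell=\lceil\log_2M\rceil$. Draw $J$ uniformly from $\{1,\dots,2^\ell\}$. If $J\le M$, find the $J$-th Mazurkiewicz class using Proposition 3, and output $2^\ell/M$ if it is canonical. In all other cases output $0$. The output lies in $[0,2]$ and has mean $C_{\rm RF}(P)/M=\rho(P)$.

Run $N=\lceil8h\varepsilon^{-2}\ln(1/\delta)\rceil$ independent trials, and compare their average with $1/h$. Let $\Sigma$ be half the sum of the outputs, with mean $\nu=N\rho/2$, and put $\lambda=N/(2h)$. The Chernoff bounds for independent variables in $[0,1]$ give
$$\nu\le(1-\varepsilon)\lambda\ \Longrightarrow\ \Pr[\Sigma\ge\lambda]\le e^{-(\lambda-\nu)^2/(2\lambda)}\le e^{-\varepsilon^2\lambda/2},$$
$$\nu\ge(1+\varepsilon)\lambda\ \Longrightarrow\ \Pr[\Sigma\le\lambda]\le e^{-(\nu-\lambda)^2/(2\nu)}\le e^{-\varepsilon^2\lambda/4}.$$
Both probabilities are at most $\delta$. ∎
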